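\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\id}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{When Is the Whittle Index Policy Exactly Optimal\\ for Service Placement at the Network Edge?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge server can host $K$ out of $N$ services, and all customers waiting for a hosted service are served in parallel. The Whittle index policy for this problem has been justified by many-service limits and by numerical experiments. We ask when it is exactly optimal in a finite system. For identical services it hosts the $K$ longest queues, and we prove that this is optimal for every $N$, $K$ and load. It stochastically minimizes the whole trajectory of the number of waiting customers, even if request times, delivery speed and capacity vary arbitrarily. This holds although the policy balances the queues and balanced queues are more costly. For $K=1$ and a general state-dependent delivery rate, we show that the same optimality holds if and only if the rate is nondecreasing and concave on the positive integers.

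For non-identical services and $K=1$ the answer is arithmetic. If the delivery rates are equal and every ratio of request rates is a reduced fraction $p/q$ with $|p-q|\le2$, the Whittle index policy is exactly optimal at all sufficiently light loads. In every other case it is strictly suboptimal at every load.
\end{abstract}

\begin{IEEEkeywords}
Service placement, restless bandits, Whittle index policy, longest queue first, stochastic ordering
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

An edge server has room for only a few of the services that its customers request, so it must keep deciding which ones to host. Xiong, Singh and Li~\cite{xsl} model each service as an infinite-server queue that works only while the service is hosted. They minimize the sum of the mean latencies of the services, propose the Whittle index policy~\cite{whittle}, and design algorithms that learn it when the rates are unknown.

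Their regret is measured against the Whittle index policy, so it matters how good this benchmark is. General results on restless bandits give optimality only as $N$ and $K$ tend to infinity, under additional hypotheses~\cite{ww,verloop,ggy}. For finite systems, \cite{xsl} reports two experiments. With two identical services, the policy appears to lose between $0.7\%$ and $4.5\%$. With two services whose loads are in the ratio $2:3$, its switching curve almost coincides with the optimal one. This leads to our question: \emph{for which rates is the Whittle index policy exactly optimal?}

Even the identical case falls outside the classical arguments. There the policy is \emph{longest queues first} (LQF). Optimality of LQF is usually proved by showing that it keeps the queues balanced and that balanced states are better~\cite{ms,te}. Here balanced states are \emph{worse}. With $K=1$, unit delivery rate and no arrivals, two customers spend a total expected time of $2$ in the system if they want the same service, and of $3$ if they want different ones. LQF therefore gains delivery rate now by giving some up later.

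\subsection*{Main Results}

We first prove that this trade is always favorable. For identical services and all $N$ and $K$, LQF stochastically minimizes the entire path of the total queue length (Theorem~\ref{th:sym}). The request times, delivery speed and capacity may vary arbitrarily, and competing policies may know them in advance. Thus learning these quantities has no value, and the true gap in the first experiment above is zero. The proof shows that the value function is Schur-concave, and that this property is just what makes it correct to serve the longer queue before an arrival.

We then find how far the result extends to other state-dependent delivery rates when $K=1$. It holds exactly for the rates that are nondecreasing and concave on the positive integers (Theorem~\ref{th:concave}). The linear rate of~\cite{xsl} lies on the boundary of this class.

Finally, we treat arbitrary non-identical services with $K=1$ (Theorem~\ref{th:het}). Either the Whittle index policy is exactly optimal on a whole interval of light loads, or it is optimal at no load. The first case occurs if and only if the delivery rates are equal and each ratio of request rates is a reduced fraction $p/q$ with $|p-q|\le 2$. For instance, $3:2$, $3:1$ and $101:99$ qualify, while $4:1$, $5:2$ and $103:100$ do not.

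Section~\ref{sec:model} gives the model and Section~\ref{sec:index} simplifies the Whittle index. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Sections~\ref{sec:examples}--\ref{sec:conclusion} contain examples, related work and open questions. Supporting proofs are in the Appendix.

\section{System Model}\label{sec:model}

There are $N\ge2$ services. The state $S(t)\in\bZ_+^N$ lists the numbers of waiting customers. We write $|x|=\sum_k x_k$, and $e_k$ for the $k$-th unit vector. A policy chooses a set $A(t)$ of at most $K$ hosted services, based on the strict past and possibly on randomization. The transitions are
\begin{align*}
x&\to x+e_k &&\text{at rate }\lambda_k,\\
x&\to x-e_k &&\text{at rate }\mu_k\,d(x_k)\,\id_{k\in A(t)},
\end{align*}
where $\lambda_k,\mu_k>0$. As in~\cite{xsl}, $d(s)=s$. The only exception is Theorem~\ref{th:concave}, where $d$ is any function with $d(0)=0$ and $d(s)>0$ for $s\ge1$. A policy is \emph{optimal} if it minimizes the average latency
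\begin{equation}\label{eq:cost}
\limsup_{T\to\infty}\frac1T\,\bE\int_0^T\sum_{k=1}^N\frac{S_k(t)}{\lambda_k}\,dt .
\end{equation}

For identical services we use a more general model and a stronger criterion. An \emph{environment} consists of a locally finite set of request times, a locally bounded measurable speed $\mu(t)\ge0$, and a measurable capacity $K(t)\in\{0,\dots,N\}$. It may be random with any law. It is not affected by the policy, and policies may know all of it at time $0$. In a \emph{symmetric system}, given the environment, each request independently picks a uniformly random service, and a hosted service $k$ completes deliveries at rate $\mu(t)d(S_k(t))$. The basic model with $\lambda_k\equiv\lambda$ and $\mu_k\equiv\mu$ is a special case.

\begin{definition}[Pathwise optimality]
A policy $\pi^*$ is pathwise optimal if
\[
\bE_{\pi^*}F\big((|S(t)|)_{t\le T}\big)\le \bE_{\pi}F\big((|S(t)|)_{t\le T}\big)
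\]
for every initial state, horizon $T$, policy $\pi$, and bounded measurable functional $F$ that is nondecreasing in the pointwise order.
\end{definition}

By Strassen's theorem~\cite{kko}, this means that the two systems can be coupled so that $\pi^*$ never has more customers on $[0,T]$. For identical services it implies optimality for~\eqref{eq:cost}, and for the corresponding discounted and finite-horizon costs.

\section{The Whittle Index Policy}\label{sec:index}

Consider one service with $d(s)=s$, drop its subscript, and put $\rho=\lambda/\mu$. The threshold policy $r$ hosts the service when its queue exceeds $r$. Its stationary law is the Poisson law of mean $\rho$ conditioned on $\{r,r+1,\dots\}$~\cite[Prop.~2]{xsl}. Let $m_r$ be the mean of this law and $\phi_r$ its mass at $r$.

The Whittle index of state $s$ is the subsidy for passivity at which both actions are equally good in that state. Thresholds $s-1$ and $s$ differ only in state $s$. Hence $W(0)=0$ and
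\begin{equation}\label{eq:defW}
W(s)=\frac{m_s-m_{s-1}}{\lambda(\phi_s-\phi_{s-1})},\qquad s\ge1,
\end{equation}
provided that this sequence is nondecreasing~\cite[Prop.~4]{xsl},~\cite{lav}. We label the ratio by the state in which the two policies differ, as in~\cite{xwls}; the display in~\cite{xsl} labels it by the lower threshold. The next result shows that the proviso always holds.

\begin{proposition}\label{prop:index}
The sequence $W$ is strictly increasing, and
\begin{equation}\label{eq:W}
W(s)=\frac{\mu}{\lambda^2}\,s\big(s+1+\eta(s)\big),
\end{equation}
where $\eta(s)\ge0$, and $\eta(s)\le 2\rho/(s+2-\rho)$ whenever $s+2>\rho$.
\end{proposition}

The \emph{Whittle index policy} hosts the $K$ services with the largest $W_k(S_k(t))$, breaking ties by a fixed order of the services. By Proposition~\ref{prop:index}, for identical services it is LQF, whatever the values of $\lambda$ and $\mu$.

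\section{Exact Optimality of the Whittle Index Policy}\label{sec:main}

\subsection{Identical Services}

\begin{theorem}\label{th:sym}
Let $d(s)=s$. In every symmetric system, hosting $K(t)$ longest queues at each time $t$ is pathwise optimal. In particular, for identical services the Whittle index policy is optimal for all $N$, $K$, $\lambda$ and $\mu$.
\end{theorem}

\begin{theorem}\label{th:concave}
Let $K=1$. If $d$ is nondecreasing and
\begin{equation}\label{eq:concave}
d(s)+d(s+2)\le 2d(s+1)\quad\text{for all }s\ge1,
\end{equation}
then LQF is pathwise optimal in every symmetric system with $K(t)\equiv1$.

Conversely, suppose that for some $N\ge2$ and some constant $\lambda,\mu>0$, LQF stochastically minimizes $|S(t)|$ for every $t$ and every initial state. Then $d$ is nondecreasing and satisfies~\eqref{eq:concave}.
\end{theorem}

Theorem~\ref{th:concave} covers, for example, the rate $d(s)=\min(s,k)$ of a last hop that carries at most $k$ deliveries at once.

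\begin{remark}\label{rem:tiers}
Theorem~\ref{th:sym} extends to several storage tiers. Suppose that speeds $\nu_1\ge\dots\ge\nu_N\ge0$ are to be assigned one-to-one to the services. Then giving higher speeds to longer queues is pathwise optimal. This includes the case where the services that are not hosted are delivered more slowly from a central warehouse.
\end{remark}

\subsection{Non-Identical Services}

\begin{definition}[Compatible rates]
The rates are compatible if $\mu_1=\dots=\mu_N$ and, for all $i$ and $j$, the ratio $\lambda_j/\lambda_i$ is rational and its reduced form $p/q$ satisfies $|p-q|\le2$.
\end{definition}

Compatibility does not change when the load is scaled, that is, when all $\lambda_k$ are multiplied by a common factor.

\begin{theorem}\label{th:het}
Let $K=1$, $N\ge2$ and $d(s)=s$.
\begin{enumerate}
\item[(a)] If the rates are not compatible, the Whittle index policy is not optimal.
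\item[(b)] If the rates are compatible, there is $\kappa_0>0$ such that the Whittle index policy is optimal for the request rates $\kappa\lambda_1,\dots,\kappa\lambda_N$ whenever $0<\kappa<\kappa_0$. It then hosts the service with the largest $S_k/\lambda_k$, with ties resolved in favor of the smaller $\lambda_k$.
\end{enumerate}
\end{theorem}

\textit{Proof Sketch:} Take equal delivery rates. When the queues are long, the Whittle index compares the numbers $(S_k+\frac12)/\lambda_k$, whereas the correct comparison is between the numbers $S_k/\lambda_k$. For two services, these comparisons disagree on a strip between two parallel lines. The interior of the strip contains no lattice point exactly when the ratio is rational with $|p-q|\le2$. For (b) we expand the value function in powers of the load, with error bounds that are uniform over the infinite state space.

\section{Proofs of Main Results}\label{sec:proofs}

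\subsection{Preliminary Results}

For a function $f$ of the state, define
\begin{align*}
\partial_kf(x)&=f(x+e_k)-f(x),\\
D_kf(x)&=d(x_k)\big(f(x)-f(x-e_k)\big),
\end{align*}
with $D_kf(x)=0$ if $x_k=0$. Put
\[
G_{ij}=D_i-D_j,\qquad H_{ij}=\partial_j-\partial_i .
\]
Operators acting on different coordinates commute. Writing $d'(s)=d(s+1)-d(s)$, direct expansion gives
\begin{equation}\label{eq:comm}
\partial_kD_k-D_k\partial_k=d'(x_k)\,\partial_k .
\end{equation}

Let $\cC_m$ be the set of symmetric nondecreasing functions $f$ on $\{x:|x|\le m\}$ such that
\begin{equation}\label{eq:cone}
G_{ij}f(x)\ge0\quad\text{and}\quad H_{ij}f(x)\ge0\qquad\text{if }x_i\ge x_j .
\end{equation}
Each inequality is required whenever the states in it belong to the domain. The first says that serving a longer queue is more useful. The second is Schur-concavity: an extra customer costs less in a longer queue.

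The operators for a request and for a delivery opportunity are
\begin{align*}
\cI f(x)&=\frac1N\sum_k f(x+e_k),\\
\cS_Kf(x)&=\min_{|A|\le K}P_Af(x),\qquad P_A=I-\epsilon\sum_{k\in A}D_k .
\end{align*}
A \emph{top set} of $x$ is a set of $K$ longest queues in $x$.

\begin{lemma}\label{lem:cone}
Let $d$ be nondecreasing and satisfy~\eqref{eq:concave}, and let $0<\epsilon Nd(m)\le1$.
\begin{enumerate}
\item[(i)] If $f\in\cC_{m+1}$, then $\cI f\in\cC_m$.
\item[(ii)] Suppose that $d(s)=s$ or $K\le1$. If $f\in\cC_m$, then every top set of $x$ attains the minimum in $\cS_Kf(x)$, and $\cS_Kf\in\cC_m$.
\item[(iii)] If $\Phi(u,\cdot)\in\cC_m$ for each $u\in\bZ_+$ and $\Phi$ is nondecreasing in $u$, then $x\mapsto\Phi(|x|,x)$ belongs to $\cC_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
All three operations preserve symmetry. For a symmetric function both expressions in~\eqref{eq:cone} vanish when $x_i=x_j$, so we check them only for $x_i>x_j$. In that case every neighbor $z=x\pm e_k$ satisfies $z_i\ge z_j$. For $G_{ij}$ we may also assume $x_j\ge1$, since otherwise the inequality follows from monotonicity.

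(i) The operator $\cI$ commutes with each $\partial_k$, so it preserves monotonicity and the inequality for $H_{ij}$. By~\eqref{eq:comm},
\[
G_{ij}\cI f=\cI G_{ij}f+\tfrac1N\big(d'(x_j)\partial_jf-d'(x_i)\partial_if\big).
\]
The first term is nonnegative. So is the second, because $d'(x_j)\ge d'(x_i)\ge0$ and $\partial_jf\ge\partial_if\ge0$.

(ii) The numbers $D_kf(x)$ are nonnegative and are ordered like the $x_k$. Hence top sets attain the minimum. We will use the expansion
\[
P_Ag(x)=\Big(1-\epsilon\sum_{k\in A}d(x_k)\Big)g(x)+\epsilon\sum_{k\in A}d(x_k)g(x-e_k).
\]
Its coefficients are nonnegative. If $|x|<m$ and $i\in A$, the coefficient of $g(x)$ is at least $\epsilon d'(x_i)$.

\emph{Monotonicity.} Let $A$ be a top set of $x+e_i$. By~\eqref{eq:comm},
\begin{align*}
\partial_i\cS_Kf(x)&\ge\partial_iP_Af(x)\\
&=P_A\partial_if(x)-\epsilon\id_{i\in A}d'(x_i)\partial_if(x)\ge0 .
\end{align*}

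\emph{The inequality for $G_{ij}$.} Sort the queues of $x$ by decreasing length, with $j$ last among those of length $x_j$. This order also sorts $x-e_j$, so the two states have a common top set $A$. The only other state appearing in $G_{ij}\cS_Kf(x)$ is $x-e_i$, and its coefficient is negative. Therefore
\[
G_{ij}\cS_Kf(x)\ge G_{ij}P_Af(x)=P_AG_{ij}f(x)\ge0 .
\]

\emph{The inequality for $H_{ij}$.} Since $x_i\ge x_j+1$, the state $x+e_j$ has a top set $A$ that contains $i$ if it contains $j$. By~\eqref{eq:comm},
\begin{align*}
H_{ij}\cS_Kf(x)&\ge H_{ij}P_Af(x)\\
&=P_AH_{ij}f(x)+\epsilon\id_{i\in A}d'(x_i)\partial_if(x)\\
&\qquad-\epsilon\id_{j\in A}d'(x_j)\partial_jf(x).
\end{align*}
This is nonnegative if $j\notin A$. If $j\in A$, then $i\in A$, so $K\ge2$ and $d'\equiv1$. The expression then equals $P_AH_{ij}f(x)-\epsilon H_{ij}f(x)$, which is nonnegative.

(iii) Let $f(x)=\Phi(|x|,x)$ and $u=|x|$. Monotonicity is clear, and $H_{ij}f(x)=H_{ij}\Phi(u+1,\cdot)(x)\ge0$. Finally,
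\begin{align*}
G_{ij}f(x)&=G_{ij}\Phi(u-1,\cdot)(x)\\
&\quad+\big(d(x_i)-d(x_j)\big)\big(\Phi(u,x)-\Phi(u-1,x)\big),
\end{align*}
and both terms are nonnegative.
\end{proof}

\subsection{Analysis of Identical Services}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:sym} and of sufficiency in Theorem~\ref{th:concave}}]
Condition on the environment, and fix $T$, $F$ and the initial state. Let $m\ge1$ be at least $|S(0)|$ plus the number of requests in $[0,T]$, and put $\epsilon=1/(Nd(m))$.

Generate deliveries from a Poisson process of \emph{ticks} with intensity $\mu(t)/\epsilon$. At a tick at most one customer leaves, and a hosted queue $k$ loses one with probability $\epsilon d(x_k)$. This gives the correct law under every policy. Condition also on the tick times. We obtain a finite decision problem with steps $l=1,\dots,L$. The operator $O_l$ of step $l$ is $\cI$ for a request, and $\cS_{K(t)}$ for a tick at time $t$. Every policy induces a history-dependent randomized policy for this problem, and $F$ becomes a nondecreasing function of the $L+1$ successive totals.

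Let $V_l(w;x)$ be the optimal value after step $l$, when the state is $x$ and the earlier totals are $w\in\bZ_+^l$. Then $V_L(w;x)=F(w,|x|)$, and for $l<L$,
\[
V_l(w;x)=\Phi(|x|,x),\quad \Phi(u,\cdot)=O_{l+1}V_{l+1}\big((w,u);\cdot\big).
\]
Let $m(l)$ be $|S(0)|$ plus the number of requests in the first $l$ steps. Constants satisfy~\eqref{eq:cone}, and each $O_l$ preserves pointwise order. Backward induction with Lemma~\ref{lem:cone} therefore shows that $V_l$ is nondecreasing in $w$ and that $V_l(w;\cdot)\in\cC_{m(l)}$. By part (ii) of the lemma, LQF attains the minimum at every tick. Averaging over the ticks and the environment completes the proof.
\end{proof}

For Remark~\ref{rem:tiers}, put $\nu_{N+1}=0$ and use ticks of type $K=1,\dots,N$ at rate $(\nu_K-\nu_{K+1})/\epsilon$. A tick of type $K$ serves the queues that were given $\nu_1,\dots,\nu_K$. The sorted assignment attains the minimum in every $\cS_K$ at once, so the same proof applies.

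\begin{proof}[\textbf{Proof of necessity in Theorem~\ref{th:concave}}]
Fix $s\ge1$, start from $x=(s+1,s,0,\dots,0)$, and let $n=|x|$. Let $\pi$ host service $2$ until the first transition and then follow LQF. As $t\to0$, the probability $\bP(|S(t)|<n)$ is $\mu d(s+1)t+O(t^2)$ under LQF and $\mu d(s)t+O(t^2)$ under $\pi$. Thus $d(s+1)\ge d(s)$.

Next split $\bP(S(t)=0)$ by the number of requests in $[0,t]$. Without requests, the clearing time under both policies is a sum of independent exponential variables with the same rates. These contributions are equal. Two or more requests require at least $n+4$ transitions, and contribute $O(t^{n+4})$.

A clearing sequence with one request is determined by the state $z$ in which the request arrives and the service $k$ that it picks. It has $n+2$ transitions, and the product of their rates is $b\,d(z_k+1)$, where
\[
b=\lambda\mu^{n+1}\prod_{l}\prod_{r=1}^{x_l}d(r).
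\]
Its probability is $b\,d(z_k+1)t^{n+2}/(n+2)!+O(t^{n+3})$. The state $z$ ranges over the request-free path of the policy. Up to permutations of coordinates, the two paths differ only in their second state, which is $(s,s,0,\dots)$ under LQF and $(s+1,s-1,0,\dots)$ under $\pi$. Hence $\bP_{\rm LQF}(S(t)=0)-\bP_\pi(S(t)=0)$ equals
\[
\frac{b\,t^{n+2}}{(n+2)!}\big(2d(s+1)-d(s+2)-d(s)\big)+O(t^{n+3}).
\]
This must be nonnegative for small $t$, which gives~\eqref{eq:concave}.
\end{proof}

\subsection{Analysis of Non-Identical Services}\label{sec:het}

From now on $K=1$ and $d(s)=s$. Write $\lambda_k=\kappa n_k$ with $\kappa,n_k>0$, and multiply the cost by $\kappa$. Put
\[
y_k=\frac{x_k}{n_k},\qquad y_k^+=\frac{x_k+1}{n_k},\qquad B=\sum_kn_k\partial_k,
\]
so that the cost rate is $c(x)=\sum_ky_k$.

A \emph{priority rule} hosts the service $i(x)$ with the largest index, breaking ties by a fixed order. Its indices must be strictly increasing in the queue length and vanish at $0$, and we require $x_{i(x)}\ge\gamma|x|$ for some $\gamma>0$. By Proposition~\ref{prop:index}, the Whittle index policy is a priority rule. The Poisson equation of a priority rule is
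\begin{equation}\label{eq:poisson}
R(x)=\mu_{i(x)}D_{i(x)}h(x),\qquad R=c-g+\kappa Bh .
\end{equation}
The advantage of its action over hosting $j$ is
\[
E_j=R-\mu_jD_jh .
\]

\begin{lemma}\label{lem:verify}
For a priority rule, \eqref{eq:poisson} has a solution with $g$ constant and $|h(x)|\le C|x|$. Given any such solution, the rule is optimal if $R\ge0$ and $E_j\ge0$ for all $j$. It is not optimal if $E_j(x)<0$ for some $j$ and $x$ with $x_j\ge1$.
\end{lemma}

We need three identities, which use only the first equation in~\eqref{eq:poisson}. Let $x\ne0$, $i=i(x)$ and $j\ne i$. If $x_j\ge1$, then $i(x-e_j)=i$. Hence $D_j(\mu_iD_ih)(x)=D_jR(x)$, and this is trivial if $x_j=0$. Since $D_i$ and $D_j$ commute, we get $\mu_iD_iE_j(x)=(\mu_iD_i-\mu_jD_j)R(x)$, that is,
\begin{equation}\label{eq:E}
E_j(x)=E_j(x-e_i)+\frac{(\mu_iD_i-\mu_jD_j)R(x)}{\mu_ix_i}.
\end{equation}
We iterate~\eqref{eq:E} along the \emph{clearing path} $x,\,x-e_{i(x)},\dots$ until $j$ is hosted or the state is $0$. At that point $E_j=0$.

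Second, the definition of $E_k$ gives
\begin{equation}\label{eq:u}
u_k(x):=n_k\partial_kh(x)=\frac{(R-E_k)(x+e_k)}{\mu_k\,y_k^+}.
\end{equation}
Note that $Bh=\sum_ku_k$. Third, if all $\mu_k=1$, then~\eqref{eq:comm} gives
\begin{equation}\label{eq:GB}
\begin{aligned}
D_iBh&=BD_ih-u_i,\\
G_{ij}Bh&=B(E_j-E_i)+u_j-u_i .
\end{aligned}
\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:het}(a)}]
Take $\kappa=1$, and let $(g,h)$ be given by Lemma~\ref{lem:verify} for the Whittle index policy. By~\eqref{eq:W},
\begin{equation}\label{eq:v}
v_k:=\sqrt{W_k(x_k)}=\frac{\sqrt{\mu_k}}{\lambda_k}\Big(x_k+\frac12\Big)+O\Big(\frac1{x_k+1}\Big).
\end{equation}
Let $v=\max_kv_k$. A \emph{tube} is a set $\{x:v-\min_kv_k\le L\}$. Every $O(\cdot)$ below holds on each tube as $v\to\infty$, with a constant that depends on the tube. States at bounded distance from a tube lie in a larger tube, so the estimates can be chained.

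On a tube, $y_k=v/\sqrt{\mu_k}+O(1)$. The clearing path hosts any given $j$ within a bounded number of steps, since until then it serves only queues with $v_k\ge v_j\ge v-L$. By~\eqref{eq:E}, $E_j(x)$ is thus a sum of boundedly many first differences of $R$ near $x$, with bounded coefficients.

\emph{Step 1: expansion of $R$.} Since $h=O(v)$, the second equation in~\eqref{eq:poisson} gives $R=O(v)$. Hence $E_k=O(v)$, and $u_k=O(1)$ by~\eqref{eq:u}. Then $R=c+O(1)$, and so $E_k=O(1)$. Using~\eqref{eq:u} again,
\begin{equation}\label{eq:uexp}
u_k=\frac{c+O(1)}{\mu_ky_k^+}=\sum_l\frac1{\sqrt{\mu_k\mu_l}}+O(1/v).
\end{equation}
So $R-c$ equals a constant plus $O(1/v)$. As $D_kc=y_k$, we obtain
\begin{equation}\label{eq:first}
(\mu_iD_i-\mu_jD_j)R=(\sqrt{\mu_i}-\sqrt{\mu_j})\,v+O(1).
\end{equation}

Call $x$ a \emph{handover from $i$ to $j$} if $i(x)=i$ and $i(x-e_i)=j\ne i$. At a handover, \eqref{eq:E} shows that $E_j(x)$ has the sign of $(\mu_iD_i-\mu_jD_j)R(x)$. By Lemma~\ref{lem:verify}, it suffices to find a large handover where this sign is negative.

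\emph{Step 2: unequal delivery rates.} List the pairs $(k,s)$, $s\ge1$, in increasing order of priority. Let $x^{(m)}_k$ count the pairs of service $k$ among the first $m$. These states lie in one tube, because one more customer in any queue $k$ would raise $v_k$ to at least $v$. In $x^{(m)}$ the policy hosts the service of the $m$-th pair, and a delivery leads to $x^{(m-1)}$.

Every service occurs infinitely often in the list. If the $\mu_k$ are not all equal, infinitely many $x^{(m)}$ are therefore handovers from some $i$ to some $j$ with $\mu_i<\mu_j$. For large $m$, \eqref{eq:first} is then negative.

\emph{Step 3: equal delivery rates.} Choose the time unit so that all $\mu_k=1$. Now~\eqref{eq:first} is $O(1)$, so~\eqref{eq:E} gives $E_k=O(1/v)$. By~\eqref{eq:GB} and~\eqref{eq:uexp},
\begin{equation}\label{eq:second}
G_{ij}R=y_i-y_j+O(1/v).
\end{equation}
Take $\lambda_i<\lambda_j$ whose ratio violates compatibility, and put $\delta=\frac12(1/\lambda_i-1/\lambda_j)$. There are arbitrarily large pairs $(x_i,x_j)$ with $y_j-y_i$ in a fixed compact subset of $(0,\delta)$. For an irrational ratio, this follows from the density of its multiples modulo one. For $\lambda_j/\lambda_i=p/q$ in reduced form with $p-q\ge3$, solve $qx_j-px_i=1$, which gives $y_j-y_i=2\delta/(p-q)$.

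Make each other queue $k$ as long as possible subject to $v_k<v_j$. The resulting states lie in one tube. By~\eqref{eq:v}, for large states,
\[
v_i-v_j=\delta-(y_j-y_i)+o(1)\in(0,\delta).
\]
One delivery lowers $v_i$ by $1/\lambda_i+o(1)>\delta$. So these states are handovers from $i$ to $j$, and~\eqref{eq:second} is eventually negative on them.
\end{proof}

For part (b), we may take all $\mu_k=1$ and all $n_k$ positive integers. The \emph{ratio rule} is the priority rule with indices $y_k$. It breaks ties in favor of the smaller $n_k$, and then by the fixed order of the Whittle index policy. Let $i(x)$ now refer to this rule, and put
\[
M=\max_ky_k,\qquad \ell_j=M-y_j .
\]
Constants $C$, and those implied by $O(\cdot)$, now depend only on $n_1,\dots,n_N$. For $x\ne0$ we have $1/M\le\max_kn_k$.

Given any $R$ with $R(0)=0$, define $h_R$ by $h_R(0)=0$ and
\begin{equation}\label{eq:hR}
h_R(x)=h_R(x-e_{i(x)})+R(x)/x_{i(x)} .
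\end{equation}
This is the first equation in~\eqref{eq:poisson}. Define the linear operator
\[
\cT R=Bh_R-Bh_R(0).
\]
Let $\|R\|$ be the least constant such that, for all $x\ne0$, $i=i(x)$ and $j$,
\begin{equation}\label{eq:norm}
\begin{aligned}
|D_iR(x)|&\le\|R\|\,M,\\
|G_{ij}R(x)|&\le\|R\|\,(\ell_j+1/M).
\end{aligned}
\end{equation}
Then $\|c\|\le1$. Summing the first bound along the clearing path, with $x_{i(x)}\ge M$, gives $|R(x)|\le\|R\|\,|x|$.

\begin{lemma}\label{lem:bounded}
We have $\|\cT R\|\le C\|R\|$.
\end{lemma}

\begin{lemma}\label{lem:tie}
If $y_i=y_j=M>0$, then
\[
G_{ij}\cT c(x)=c(x)\big(1/y_j^+-1/y_i^+\big).
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:het}(b)}]
\emph{Step 1: the ratio rule is optimal.} By Lemma~\ref{lem:bounded}, for small $\kappa$ the series $R=\sum_{m\ge0}\kappa^m\cT^mc$ converges in norm and pointwise. It satisfies $R=c+\kappa\cT R$, and
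\[
\|R-c\|\le C\kappa,\qquad\|R-c-\kappa\cT c\|\le C\kappa^2 .
\]
Thus $h=h_R$ and $g=\kappa Bh(0)$ solve~\eqref{eq:poisson}. By~\eqref{eq:hR}, $|h(x)|\le C|x|$. Also $R\ge c-C\kappa|x|\ge0$ for small $\kappa$. By Lemma~\ref{lem:verify} and~\eqref{eq:E}, it remains to show that $G_{ij}R(x)\ge0$ for $x\ne0$, $i=i(x)$ and $j\ne i$. There are three cases.

If $\ell_j>0$, then $\ell_j\ge1/(n_in_j)$, so $\ell_j+1/M\le C\ell_j$. Since $G_{ij}c=\ell_j$, we get $G_{ij}R\ge(1-C\kappa)\ell_j$.

If $\ell_j=0$ and $n_i<n_j$, Lemma~\ref{lem:tie} gives
\[
G_{ij}\cT c\ge\frac{M(1/n_i-1/n_j)}{(M+1)^2}\ge\frac1{CM}.
\]
Hence $G_{ij}R\ge(\kappa/C-C\kappa^2)/M$.

If $\ell_j=0$ and $n_i=n_j$, then $x_i=x_j$. The cost $c$ is invariant under permutations of services with equal $n_k$. Induction on $|x|$ in~\eqref{eq:hR} shows that $R\mapsto h_R$ preserves this invariance, and so does $\cT$. Hence $G_{ij}R(x)=0$.

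In all cases $G_{ij}R(x)\ge0$ once $\kappa$ is below a bound that does not depend on $x$.

\emph{Step 2: the Whittle index policy is the ratio rule.} If $\kappa n_k\le2$, Proposition~\ref{prop:index} gives $s\eta_k(s)\le2\kappa n_k$. So, uniformly in $x$,
\[
\kappa^2W_k(x_k)=\omega_k+O(\kappa),\qquad\omega_k=y_k(y_k+1/n_k).
\]
Both policies rank services with equal $n_k$ in the same way. Let $n_i<n_j$, with queues $i$ and $j$ not both empty. Write $n_i=qa$ and $n_j=pa$ with $p,q$ coprime, and put $\theta=1/(pqa)$. Then $y_j-y_i\in\theta\bZ$ and $1/n_i-1/n_j=(p-q)\theta$.

If $y_i\ge y_j$, then $\omega_i>\omega_j$. Otherwise $y_j\ge y_i+\theta$, and since $p-q\le2$,
\[
\omega_j-\omega_i\ge y_i\theta\big(2-(p-q)\big)+\theta(\theta+1/n_j)>0 .
\]
A nonzero difference $\omega_i-\omega_j$ is at least $(n_in_j)^{-2}$ in absolute value. For small $\kappa$, the two policies therefore agree in every state $x\ne0$.
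\end{proof}

\section{Examples}\label{sec:examples}

\textbf{Two identical services.} Table~I of~\cite{xsl} reports positive optimality gaps for $\lambda/\mu=1,\dots,7$. By Theorem~\ref{th:sym}, the gap in the stated model is zero at each of these loads. The reported values must therefore come from the numerical procedure, for instance from a truncation of the state space. We have not tried to reproduce that computation.

\textbf{The ratio $2:3$.} With equal delivery rates, the loads $4$ and $6$ used in Figure~3 of~\cite{xsl} are compatible. Theorem~\ref{th:het} shows that the near agreement seen there becomes exact when both loads are scaled down far enough. It does not decide optimality at the loads $4$ and $6$ themselves. For loads $4$ and $7$, no scaling gives optimality.

\textbf{Zipf popularity.} Let $K=1$, $\mu_k\equiv\mu$ and $\lambda_k\propto1/k$. The Whittle index policy is optimal at light loads for $N\le3$, and at no load for $N\ge4$.

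\textbf{Many distinct rates.} Compatible systems can have arbitrarily many distinct request rates. Suppose that the difference of any two of the distinct positive integers $n_1,\dots,n_m$ divides both of them, so that all their ratios have $|p-q|=1$. With $P=\prod_kn_k$, the integers $P,P+n_1,\dots,P+n_m$ have the same property. Such sets are well known in number theory~\cite{hb}.

\section{Related Work}\label{sec:related}

\textbf{Service Placement.} The model, its threshold structure and the index formula~\eqref{eq:defW} are taken from~\cite{xsl}. Index formulas of this type for birth-and-death bandits appear in~\cite{lav}, and~\cite{xwls} develops learning algorithms for a closely related caching model. For the performance of the index policy, \cite{xsl,xwls} rely on asymptotic results and experiments. To our knowledge, exact optimality had not been proved in this model for any $1\le K<N$.

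\textbf{Restless Bandits.} Asymptotic optimality under a global attractor condition is proved in~\cite{ww,verloop}, with exponential rates under further conditions in~\cite{ggy}. Recent work such as~\cite{hong} bounds the optimality gap of other policies as the number of arms grows. Exact results are much rarer and mostly assume identical arms; see the survey~\cite[Sec.~7]{nm}. The best known concern channel sensing~\cite{ahmad,lz} and age of information~\cite{kadota}. Theorem~\ref{th:sym} adds a queueing model to this list, for every capacity and in a pathwise sense. We know of no earlier criterion for optimality of the Whittle index policy that depends on the arithmetic of the rates.

\textbf{Longest Queue First.} The closest predecessors of Theorems~\ref{th:sym} and~\ref{th:concave} are the optimality theorems for serving the longest queue in symmetric systems~\cite{ms,lnt,te}. There a server does not work faster by choosing a longer queue, so the conflict described in Section~\ref{sec:intro} is absent. Concave and convex service rates are studied for the related routing problem in~\cite{stc}. In broadcast scheduling, where one transmission clears a whole queue, LQF is known as most requests first~\cite{daw}.

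\textbf{Methods.} Propagating inequalities through event operators is a standard technique~\cite{koole}; our contribution is the pair~\eqref{eq:cone} and its closure through~\eqref{eq:comm}. Identity~\eqref{eq:E} is a form of the interchange argument for classical bandits~\cite{gittins}. Power series in the load have been used to find optimal policies in~\cite{kd,kp}. Here there are infinitely many ties at order zero, with margins that tend to zero at order one. The norm~\eqref{eq:norm} is chosen to handle all of them with one bound on the load.

\section{Conclusion}\label{sec:conclusion}

For identical services, the Whittle index policy is pathwise optimal at every system size and needs no knowledge of the rates. For a single slot, we characterized the delivery rate functions for which LQF is pathwise optimal, and the non-identical rates for which the Whittle index policy is optimal at some load.

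Several questions remain open. We do not know whether Theorem~\ref{th:concave} holds for $K\ge2$, or what replaces compatibility in that case. We have not determined the largest $\kappa_0$ in Theorem~\ref{th:het}(b). Finally, Theorem~\ref{th:het}(a) does not quantify the loss, which may be very small because the improving states that we exhibit are rarely visited.

\section{Appendix}

\subsection{Proof on the Whittle Index in Section~\ref{sec:index}}

\begin{proof}[Proof of Proposition~\ref{prop:index}]
Put $t_j(s)=\rho^js!/(s+j)!$ and $Z_s=\sum_{j\ge0}t_j(s)$, so that $\phi_s=1/Z_s$. Let $J_s$ have the law $\bP(J_s=j)=t_j(s)/Z_s$. Under threshold $r$, flow balance gives $\lambda=\mu(m_r-r\phi_r)$.

For $s\ge1$ we have $t_j(s-1)=(1+j/s)t_j(s)$, and hence $Z_{s-1}=(1+\bE J_s/s)Z_s$. Therefore
\[
\lambda W(s)=s+\frac{\phi_{s-1}}{\phi_s-\phi_{s-1}}=s\Big(1+\frac1{\bE J_s}\Big).
\]
The likelihood ratio $1+j/s$ increases in $j$, so $\bE J_{s-1}\ge\bE J_s$. Thus $W$ is strictly increasing.

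Write $J=J_s$. Since $(s+j+1)t_{j+1}(s)=\rho\,t_j(s)$, every polynomial $\varphi$ with $\varphi(0)=0$ satisfies
\[
\bE[(s+J)\varphi(J)]=\rho\,\bE\varphi(J+1).
\]
Let $\eta=\bE[J(J-1)]/\bE J$. Taking $\varphi(j)=j$ gives $\rho(1+1/\bE J)=s+1+\eta$, which proves~\eqref{eq:W}. Taking $\varphi(j)=j(j-1)$ gives $(s+2)\eta\le\rho(\eta+2)$, which proves the bound on $\eta$. For $s=0$ set $\eta=0$.
\end{proof}

\subsection{Proofs on Non-Identical Services in Section~\ref{sec:het}}

\subsubsection{Proof of Lemma~\ref{lem:verify}}
\begin{proof}
Consider any stationary policy with $x_{i(x)}\ge\gamma|x|$. Its chain is irreducible, and $|S|$ is dominated by an $M/M/\infty$ queue with arrival rate $\sum_k\lambda_k$ and service rate $\gamma\min_k\mu_k$. So the chain is positive recurrent with all moments finite.

For the dominating queue, the expected area under the path during a passage from $m$ to $m-1$ is bounded in $m$. Let $g$ be the stationary cost and $\tau$ the hitting time of $0$. Then the usual solution $h(x)=\bE_x\int_0^\tau(c(S(t))-g)\,dt$ of~\eqref{eq:poisson} satisfies $|h(x)|\le C|x|$. Conversely, for any solution of linear growth, integrating~\eqref{eq:poisson} against the stationary law shows that $g$ is the cost of the rule.

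Suppose that $R\ge0$ and all $E_j\ge0$. Under any policy $|S(t)|$ is at most $|S(0)|$ plus a Poisson variable, so Dynkin's formula applies and gives
\[
\bE\int_0^Tc(S(t))\,dt\ge gT+h(S(0))-\bE h(S(T)).
\]
If the policy has finite average cost, then $\bE|S(T)|$ is bounded along some sequence $T\to\infty$. Its cost is therefore at least $g$.

Now suppose that $E_j(x)<0$ and $x_j\ge1$. Change the rule only in state $x$, to host $j$. The first paragraph applies to the new policy, with a smaller $\gamma$. Let $\xi$ be its stationary law. Integrating~\eqref{eq:poisson} against $\xi$ shows that its cost is $g+\xi(x)E_j(x)<g$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:bounded}}
\begin{proof}
Let $\|R\|\le1$, $h=h_R$ and $x\ne0$. We use $1\le CM$ throughout. By~\eqref{eq:norm}, $R=O(M)$ and $D_kR=O(M)$ for all $k$. We first show that
\begin{equation}\label{eq:Ebound}
|E_j(x)|\le C(1+\ell_j)^2/M .
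\end{equation}
Until $j$ is hosted, the clearing path serves only queues whose index lies in $[y_j,M]$. So the iteration of~\eqref{eq:E} has at most $C(1+\ell_j)$ terms. The term at state $z$ has absolute value at most
\[
\frac{\ell_j(z)+1/M(z)}{M(z)} .
\]
If $\ell_j\le M/2$, then $M(z)\ge M/2$ and $\ell_j(z)\le\ell_j$, so this is at most $C(1+\ell_j)/M$. If $\ell_j>M/2$, it is at most $1+M(z)^{-2}\le C$, which is again $O((1+\ell_j)/M)$. This proves~\eqref{eq:Ebound}.

In particular $D_kh=R-E_k=O(M)$, and $u_k=O(M)$ by~\eqref{eq:u}. Next we show that
\begin{equation}\label{eq:ubound}
|u_k(x)-R(x)/M|\le C(\ell_k+1/M).
\end{equation}
If $\ell_k>M/2$, this follows from the bounds just given. If $\ell_k\le M/2$, then $y_k^+\ge M/2$, and
\begin{align*}
R(x+e_k)-R(x)&=\frac{D_kR(x+e_k)}{x_k+1}=O(1),\\
E_k(x+e_k)&=O(1+\ell_k),\\
1/y_k^+-1/M&=O\big((1+\ell_k)/M^2\big).
\end{align*}
Substituting in~\eqref{eq:u} gives $u_k-R/M=O((1+\ell_k)/M)$, which implies~\eqref{eq:ubound}.

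Let $i=i(x)$. The first identity in~\eqref{eq:GB} gives $D_i\cT R(x)=O(M)$. Consider the second identity. Since $\ell_i=0$, \eqref{eq:ubound} gives $u_j-u_i=O(\ell_j+1/M)$. Passing from $x$ to $x+e_k$ does not decrease $M$, and it increases $\ell_i$ and $\ell_j$ by at most $1$. Hence~\eqref{eq:Ebound} gives
\[
|B(E_j-E_i)(x)|\le\frac{C(1+\ell_j)^2}{M}\le2C\Big(\ell_j+\frac1M\Big),
\]
where we used $\ell_j\le M$. Thus $G_{ij}\cT R(x)=O(\ell_j+1/M)$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:tie}}
\begin{proof}
Label the customers in state $x$ by the pairs $(k,s)$ with $1\le s\le x_k$. The clearing path removes them in decreasing order of $s/n_k$. In~\eqref{eq:hR} with $R=c$, the removal of $(k,s)$ contributes $1/(sn_l)$ for each customer $(l,t)$ that is still present, including itself. Therefore $h_c(x)$ is the sum of $1/\max(sn_l,tn_k)$ over all unordered pairs $\{(k,s),(l,t)\}$, where each customer is also paired once with itself. It follows that
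\[
n_k\partial_kh_c=1+\sum_{l\ne k}\psi_{kl},\qquad
\psi_{kl}=\sum_{t=1}^{x_l}\frac1{\max(t,n_ly_k^+)} .
\]
Suppose that $y_i=M>0$, and let $k,l\ne i$. Then
\[
D_i\psi_{ki}(x)=\frac{M}{\max(M,y_k^+)} .
\]
Since $x_l\le n_lM$, we also have $\psi_{il}(x)=y_l/y_i^+$ and $\psi_{il}(x-e_i)=y_l/M$. Hence $D_i\psi_{il}(x)=-y_l/y_i^+$. The remaining terms do not depend on $x_i$. Summing, and adding and subtracting $M/y_i^+$, we obtain
\[
D_i\cT c(x)=\sum_{k=1}^N\frac{M}{\max(M,y_k^+)}-\frac{c(x)}{y_i^+}.
\]
The same formula holds for $j$, because $y_j=M$. Subtracting the two proves the lemma.
\end{proof}

\end{document}
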